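\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Proof of the Identification Theorem\\ for Uniform Permutation Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $q$-ary uniform permutation channel returns its $n$ input symbols in a uniformly random order. For fixed $q\ge2$, Sarkar and Dey proved that $2^{\epsilon_n n^{q-1}}$ messages can be identified over it with vanishing error if $\epsilon_n\to0$. They also proved a soft converse, which excludes polynomially decaying error for $2^{Rn^{q-1}}$ messages with $R>0$, and a strong converse for $2^{R_nn^{q-1}}$ messages with $R_n\to\infty$. We give a short, self-contained proof of this theorem. Both converses come from one inequality, obtained by averaging over shrunken copies of the probability simplex and applying the Cauchy--Schwarz inequality once. The code is never modified and no distribution is quantized. The proof also removes the decay hypothesis from the soft converse: with $2^{Rn^{q-1}}$ messages, the sum of the two error probabilities is asymptotically at least $1-2^{-(q-1)!R}$. Achievability follows from a standard greedy argument. The proof carries over to $l$ blocks on the scale $N^l$, where $N$ is the number of types, and the greedy argument also gives the known codes for block-wise feedback.
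\end{abstract}

\section{Introduction}

A transmission code must let the receiver find out which message was sent. Over a $q$-ary uniform permutation channel, which shuffles the $n$ symbols of its input, the receiver learns the type of the input and nothing more. There are $N\sim n^{q-1}/(q-1)!$ types, so only polynomially many messages can be transmitted reliably.

In identification, introduced by J\'aJ\'a~\cite{jaja} and by Ahlswede and Dueck~\cite{AD}, the receiver only has to decide whether one message of its own choosing was sent. A randomized encoder can then support far more messages. For discrete memoryless channels their number is doubly exponential in the block length~\cite{AD}, and the corresponding strong converse is due to Han and Verd\'u~\cite{HV92,HV93}.

Sarkar and Dey~\cite[Theorem~1]{SD} showed that over the permutation channel the threshold for the logarithm of the number $M$ of identifiable messages is of order $n^{q-1}$. Their theorem has three parts, with three different proofs. Achievability rests on a set system from~\cite{AD}. For the soft converse, a code is transformed five times: it is moved to a noiseless channel, its decoders are made deterministic, its encoding distributions are made uniform, their supports are matched to the decoding sets, and the support sizes are equalized. A Johnson-type bound and an entropy estimate are then applied to the resulting sets. The third transformation loses a power of $n$, which is why the errors are assumed to decay polynomially. For the strong converse, the encoding distributions are quantized and the quantized distributions are counted.

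We replace both converse arguments by one inequality. If a code has $M$ messages and error probabilities $\lambda_1,\lambda_2$, then
\begin{equation}\label{eq:main}
  \lambda_1+\lambda_2\ \ge\ t-\frac{1}{M(1-t)^{N-1}}
  \qquad\text{for every }t\in(0,1).
\end{equation}
For $M=2^{rN}$ the last term vanishes as $N\to\infty$ whenever $t<1-2^{-r}$. Thus small $t$ gives the soft converse, with no hypothesis on the rate of decay, and $t$ close to $1$ gives the strong converse. The proof of~\eqref{eq:main} uses only the scaling of volume and the Cauchy--Schwarz inequality. We also prove achievability directly, so that the whole theorem is obtained without quoting any result. Short additions cover the multi-shot and feedback settings of~\cite{SD}. In the multi-shot setting, the scale in the achievability statement needs a correction (Remark~\ref{rem:scale}).

The ingredients are classical. Finding a point that is close to many codewords by averaging, and then bounding their number by a quadratic inequality, is the method of Blichfeldt~\cite{blichfeldt} and of Elias and Bassalygo~\cite{bassalygo}. Our quadratic step is a weighted form of the bounds of Johnson~\cite{johnson} and Corr\'adi (see~\cite[Ch.~2]{jukna}). The passage from vectors to types is the first step in~\cite{SD}, and the separation of the output distributions of an identification code in variational distance is standard~\cite{HV93}. For achievability we send a random argument together with the value of a message-dependent map, as in~\cite{ADf,VW}, and we choose the maps by Gilbert's argument~\cite{gilbert}. Our contribution is to run the Elias--Bassalygo argument on shrunken copies of the simplex. There it applies directly to arbitrary encoding distributions, and all the volumes are equal and explicit.

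The closest earlier estimate that we know of comes from metric embeddings. In the proof of their Theorem~1, Lee and Moharrami~\cite{LM} show that $M$ distributions on $K$ points with pairwise overlap at most $\lambda$ satisfy $\log M=O(K\lambda^2\log(1/\lambda))$, provided that $0<\lambda<1/16$ and $M\ge\lambda^{-2}$. For small $\lambda$ this is sharper than our Lemma~\ref{lem:dist}, and it too could be used to remove the decay hypothesis. Its proof takes three rounds of pruning, a count of supports and a volume bound, and the strong converse would still need a second argument. Packing bounds in the discrete simplex, motivated by error correction over permutation channels, appear in~\cite{KT,KEZ}. Converse methods for identification are surveyed in~\cite{survey}. Identification over noisy permutation channels, which we do not treat, is studied in~\cite{SDnoisy}.

Sec.~\ref{sec:problem} fixes the notation and Sec.~\ref{sec:results} states the results. The two lemmas that we need are proved in Sec.~\ref{sec:lemmas}. Sec.~\ref{sec:proof1} proves the one-shot theorem, Secs.~\ref{sec:proof2} and~\ref{sec:proof3} treat several blocks and feedback, and Sec.~\ref{sec:conclusion} concludes.

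\section{Problem Statement}\label{sec:problem}

We write $[k]=\{1,\ldots,k\}$ and take logarithms to base $2$. The alphabet size $q\ge2$ is fixed throughout. The type of a vector in $[q]^n$ records how often each symbol occurs in it. The number of types is
\[
  N=\binom{n+q-1}{q-1}=\prod_{k=1}^{q-1}\Bigl(1+\frac nk\Bigr),
\]
so that
\begin{equation}\label{eq:N}
  \frac{n^{q-1}}{(q-1)!}\le N\le (n+1)^{q-1}
  \qquad\text{and}\qquad
  \lim_{n\to\infty}\frac{n^{q-1}}{N}=(q-1)!.
\end{equation}
For a sequence of block lengths $n_i$, the corresponding values of $N$ are denoted by $N_i$.

The channel $\Pi_n^q$ applies a uniformly random permutation to the coordinates of its input in $[q]^n$. We use only the following property.
\begin{quote}
(P) The output has the same type as the input. Given this type, the output is uniform over the vectors of that type, however the input was chosen.
\end{quote}

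\subsection{One-shot identification codes}

\begin{definition}
An identification (ID) code with $M$ messages for $\Pi_n^q$ assigns to each $j\in[M]$ a distribution $Q_j$ on $[q]^n$ and a set $\cD_j\subseteq[q]^n$. Message $j$ is sent by drawing the input from $Q_j$. Decoder $k$ accepts if the output lies in $\cD_k$, and rejects otherwise.
\end{definition}

Let $\lambda_{k\not\to k}$ be the probability that decoder $k$ rejects when $k$ is sent, and let $\lambda_{j\to k}$ be the probability that it accepts when $j\ne k$ is sent. We speak of an $(n,M,\lambda_1,\lambda_2)$ ID code if
\[
  \lambda_{k\not\to k}\le\lambda_1\ \text{ for all }k,
  \qquad
  \lambda_{j\to k}\le\lambda_2\ \text{ for all }j\ne k .
\]
Message sizes that are not integers are rounded up.

\subsection{Multi-shot identification codes}

In an $(n,l,M,\lambda_1,\lambda_2)$ ID code, the distributions $Q_j$ and the sets $\cD_j$ are defined on $([q]^n)^l$. The channel permutes each of the $l$ blocks independently. Errors are defined as above.

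\subsection{Codes with noiseless feedback}

An $(n,l,M,\lambda_1,\lambda_2)$ identification-feedback (IDF) code differs from a multi-shot code in that each input block may also depend on the output blocks that precede it. The decoders are again sets $\cD_j\subseteq([q]^n)^l$. The code is deterministic if its encoder uses no randomness of its own.

\section{Main Results}\label{sec:results}

Parts (i) and (iii) below are those of~\cite[Theorem~1]{SD}. The last sentence of part (ii) is the soft converse of that theorem.

\begin{theorem}[One-shot identification]\label{thm:one}
Fix $q\ge2$.
\begin{enumerate}[(i)]
\item Achievability: If $\epsilon_n\to0$, then there are $(n,2^{\epsilon_nn^{q-1}},0,\lambda_{2,n})$ ID codes with $\lambda_{2,n}\to0$.
\item Weak converse: Let $R>0$. Every sequence of $(n_i,2^{Rn_i^{q-1}},\lambda_{1,i},\lambda_{2,i})$ ID codes with $n_i\to\infty$ satisfies
\[
  \liminf_{i\to\infty}\,(\lambda_{1,i}+\lambda_{2,i})\ \ge\ 1-2^{-(q-1)!R}\ >\ 0 .
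\]
In particular, there is no $\mu>0$ such that $\lambda_{1,i},\lambda_{2,i}<n_i^{-\mu}$ for all $i$.
\item Strong converse: Every sequence of $(n_i,2^{R_in_i^{q-1}},\lambda_{1,i},\lambda_{2,i})$ ID codes with $n_i\to\infty$ and $R_i\to\infty$ satisfies $\liminf_{i\to\infty}(\lambda_{1,i}+\lambda_{2,i})\ge1$.
\end{enumerate}
\end{theorem}

The idea of the converses is as follows. Each message determines a distribution of the type, which is a point of a simplex. Shrink the simplex by the factor $1-t$ towards each of these points. If there are many messages, some point $u$ lies in many of the shrunken copies. All the corresponding distributions are then bounded by $u/t$, whose total mass is only $1/t$, so two of them must overlap by almost $t$. No decoder can separate those two messages with a sum of errors smaller than this overlap.

For several blocks, the role of $N$ is played by $N^l$.

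\begin{theorem}[Multi-shot identification]\label{thm:multi}
Fix $q\ge2$. Let $n_i\to\infty$, let $l_i$ be any positive integers, and put $K_i=N_i^{l_i}$.
\begin{enumerate}[(i)]
\item Achievability: If $\epsilon_i\to0$, then there are $(n_i,l_i,2^{\epsilon_iK_i},0,\lambda_{2,i})$ ID codes with $\lambda_{2,i}\to0$.
\item Weak converse: If $R>0$, then every sequence of $(n_i,l_i,2^{RK_i},\lambda_{1,i},\lambda_{2,i})$ ID codes satisfies $\liminf_{i\to\infty}(\lambda_{1,i}+\lambda_{2,i})\ge1-2^{-R}$.
\item Strong converse: If $R_i\to\infty$, then every sequence of $(n_i,l_i,2^{R_iK_i},\lambda_{1,i},\lambda_{2,i})$ ID codes satisfies $\liminf_{i\to\infty}(\lambda_{1,i}+\lambda_{2,i})\ge1$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:scale}
Theorem~2 of the preprint~\cite{SD} is stated with $n_i^{l_i(q-1)}$ in place of $K_i$. The hypotheses of each of its three converses imply $l_i\le\beta n_i$ for some constant $\beta$. Then $K_i\le e^{\beta(q-1)}n_i^{l_i(q-1)}$ by~\eqref{eq:N}, so all three follow from (ii) and (iii) by discarding messages. Its achievability part follows from (i) if $q=2$ or if $l_i$ is bounded, because then $n_i^{l_i(q-1)}=O(K_i)$.

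For $q\ge3$ that achievability statement does not hold for all sequences $l_i$. Indeed, $N\le\frac23n^{q-1}$ for large $n$. With $n_i=l_i=i$ and $\epsilon_i=1/i$, we get $\epsilon_in_i^{l_i(q-1)}/K_i\ge(3/2)^i/i$ for large $i$, and (iii) rules out vanishing errors. The construction in~\cite{SD} is itself carried out on a set of size $N^l$, so only the scale in the statement is affected.
\end{remark}

The last theorem recovers~\cite[Theorem~3]{SD}, where achievability is stated for $l>2/(1-R)$.

\begin{theorem}[Identification with feedback]\label{thm:fb}
Fix $q\ge2$.
\begin{enumerate}[(i)]
\item Achievability: Fix $0<R<1$ and an integer $l>1/(1-R)$. For all large $n$ there is a deterministic $(n,l,2^{q^{Rln}},0,2/N)$ IDF code.
\item Converse: For all $n,l\ge1$, every $(n,l,2^{q^{nl}},\lambda_1,\lambda_2)$ IDF code has $\lambda_1+\lambda_2\ge1$.
\end{enumerate}
\end{theorem}

\section{Well Separated Distributions and Maps}\label{sec:lemmas}

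\subsection{Distributions with small overlaps}

\begin{lemma}\label{lem:dist}
Let $K\ge2$ and $\lambda\ge0$. Let $p_1,\ldots,p_M$ be probability distributions on $[K]$ whose overlaps satisfy
\[
  \sum_{z}\min\{p_j(z),p_k(z)\}\le\lambda\qquad\text{for all }j\ne k .
\]
Then, for every $t\in(0,1)$,
\[
  \lambda\ \ge\ t-\frac{1}{M(1-t)^{K-1}} .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Delta$ be the $(K-1)$-dimensional simplex of strictly positive distributions on $[K]$. Each set $\Delta_j=tp_j+(1-t)\Delta$ is contained in $\Delta$ and occupies the fraction $(1-t)^{K-1}$ of its volume. By averaging, there is a point $u\in\Delta$ for which $J=\{j:u\in\Delta_j\}$ has size
\[
  L\ge M(1-t)^{K-1}.
\]
For $j,k\in J$ we have $tp_j\le u$ and $tp_k\le u$ pointwise, and hence $tp_jp_k/u\le\min\{p_j,p_k\}$. Since $\sum_zu(z)=1$, the Cauchy--Schwarz inequality gives
\begin{align*}
  tL^2=t\Bigl(\sum_z\sum_{j\in J}p_j(z)\Bigr)^{2}
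  &\le t\sum_z\frac{\bigl(\sum_{j\in J}p_j(z)\bigr)^2}{u(z)}\\
  &\le\sum_{j,k\in J}\sum_z\min\{p_j(z),p_k(z)\}
  \ \le\ L+\lambda L^2 .
\end{align*}
In the last step, each pair with $j=k$ contributes $1$ and every other pair contributes at most $\lambda$. Dividing by $L^2$ yields $\lambda\ge t-1/L$.
\end{IEEEproof}

\begin{remark}
For $t<1/2$, any two copies $\Delta_j,\Delta_k$ intersect, since both contain $tp_j+tp_k+(1-2t)\Delta$. A volume count of disjoint copies therefore says nothing when $M\le2^{K-1}$. Allowing the copies to intersect is what lets one argument reach every positive rate.
\end{remark}

\subsection{Maps with few agreements}

The second lemma is a form of Gilbert's bound.

\begin{lemma}\label{lem:maps}
For integers $a\ge1$ and $b\ge2$, there is a family of at least $2^{a/(2b)}$ maps $[a]\to[b]$ in which any two distinct maps agree at fewer than $2a/b$ points.
\end{lemma}

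\begin{IEEEproof}
Let $\cF$ be a maximal family with this agreement property. Then every map $g:[a]\to[b]$ agrees with some $f\in\cF$ at $2a/b$ or more points. For fixed $f$ and uniformly random $g$, the number $X$ of agreements satisfies $\mathbb{E}[2^X]=(1+1/b)^a\le e^{a/b}$. By Markov's inequality and $e<2\sqrt2$,
\[
  \mathbb{P}(X\ge2a/b)\le(e/4)^{a/b}\le2^{-a/(2b)} .
\]
The union bound over $f\in\cF$ now gives $1\le|\cF|\,2^{-a/(2b)}$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:one}}\label{sec:proof1}

\subsection{Proof of Theorem~\ref{thm:one}(i) (achievability)}

We show that for all $n$ and $M$ there is a code with
\begin{equation}\label{eq:ach}
  \lambda_1=0,\qquad\lambda_2\le8\sqrt{\rho},\qquad\text{where }\rho=\frac{\log M}{N}.
\end{equation}
This suffices, since $M=\lceil2^{\epsilon_nn^{q-1}}\rceil$ gives $\rho\to0$ by~\eqref{eq:N}.

If $M=1$ or $\rho>1/16$, let every decoder always accept. Otherwise $1/N\le\rho\le1/16$, and we put
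\[
  b=\Bigl\lfloor\frac1{2\sqrt\rho}\Bigr\rfloor,\qquad a=\Bigl\lfloor\frac Nb\Bigr\rfloor .
\]
Then $2\le b\le N$. As $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $a/(2b)\ge N/(4b^2)\ge\log M$. So we can take distinct maps $f_1,\ldots,f_M$ from the family in Lemma~\ref{lem:maps}.

Label $ab$ of the $N$ types by the pairs in $[a]\times[b]$. To send $j$, choose $s\in[a]$ uniformly and transmit a vector whose type has label $(s,f_j(s))$. Decoder $k$ accepts exactly when the type of the output has a label $(s,v)$ with $v=f_k(s)$. The channel preserves types, so $\lambda_{k\not\to k}=0$, and $\lambda_{j\to k}$ is the fraction of points at which $f_j$ and $f_k$ agree. This fraction is less than $2/b\le8\sqrt\rho$.

\subsection{Proof of Theorem~\ref{thm:one}(ii) and (iii) (converses)}

Consider any $(n,M,\lambda_1,\lambda_2)$ ID code, and index the types by $[N]$. Let $p_j(z)$ be the probability that the input has type $z$ when $j$ is sent. Let $d_k(z)\in[0,1]$ be the probability that decoder $k$ accepts a uniformly random vector of type $z$. The minimum of two numbers is at most any weighted average of them. Hence, by (P), for $j\ne k$,
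\begin{align}
  \sum_z\min\{p_j(z),p_k(z)\}
  &\le\sum_z\bigl[p_j(z)d_k(z)+p_k(z)(1-d_k(z))\bigr]\notag\\
  &=\lambda_{j\to k}+\lambda_{k\not\to k}\ \le\ \lambda_1+\lambda_2 .\label{eq:overlap}
\end{align}
Lemma~\ref{lem:dist} with $K=N$ now gives~\eqref{eq:main}.

Next consider a sequence of codes with $M_i$ messages such that $N_i\to\infty$ and $\liminf_i(\log M_i)/N_i\ge r>0$. If $0<t<1-2^{-r}$, then $M_i(1-t)^{N_i-1}\to\infty$, so~\eqref{eq:main} gives $\liminf_i(\lambda_{1,i}+\lambda_{2,i})\ge t$. Letting $t$ increase to $1-2^{-r}$, we obtain
\begin{equation}\label{eq:asym}
  \liminf_{i\to\infty}\,(\lambda_{1,i}+\lambda_{2,i})\ge1-2^{-r}.
\end{equation}
By~\eqref{eq:N}, we may take $r=(q-1)!R$ in part (ii), and $r$ arbitrarily large in part (iii). Theorem~\ref{thm:one} is proved.

\begin{remark}
The converse proof applies unchanged to stochastic decoders. By~\eqref{eq:overlap}, it also applies with $\max_{j\ne k}(\lambda_{j\to k}+\lambda_{k\not\to k})$ in place of $\lambda_1+\lambda_2$. This recovers the refinement in~\cite[Remark~2]{SD}.
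\end{remark}

\section{Proof of Theorem~\ref{thm:multi}}\label{sec:proof2}

Define the type of an element of $([q]^n)^l$ to be the list of the types of its $l$ blocks. There are $N^l$ such types, and (P) still holds because the blocks are permuted independently. The proofs of~\eqref{eq:ach} and~\eqref{eq:asym} used nothing else about the channel, so both hold with $N^l$ in place of $N$. Part (i) follows from~\eqref{eq:ach}. Parts (ii) and (iii) follow from~\eqref{eq:asym}, with $r=R$ and with arbitrarily large $r$ respectively.

\section{Proof of Theorem~\ref{thm:fb}}\label{sec:proof3}

For achievability we use the two-phase scheme of~\cite{ADf,SD}, with maps supplied by Lemma~\ref{lem:maps}. Let $\cT\subseteq[q]^n$ be a largest type class, so that $|\cT|\ge q^n/N$. Put $a=|\cT|^{l-1}$ and $b=N$. Since $l-1>Rl$ and $N$ is polynomial in $n$, for large $n$ we have
\[
  \frac a{2b}\ge\frac{q^{n(l-1)}}{2N^l}\ge q^{Rln}.
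\]
Lemma~\ref{lem:maps} therefore provides at least $2^{q^{Rln}}$ maps $f_j:\cT^{l-1}\to[N]$, any two of which agree on less than a fraction $2/N$ of their domain.

The encoder sends a fixed vector of $\cT$ in each of the first $l-1$ blocks. The outputs form a uniformly random $s\in\cT^{l-1}$, known at both ends. For message $j$, the last block is a fixed vector of type $f_j(s)$. Decoder $k$ accepts exactly when the last output has type $f_k(s)$. It never rejects its own message, and it accepts any other with probability less than $2/N$.

The converse is the counting argument of~\cite{SD}. If $\lambda_1+\lambda_2<1$, then no $\cD_k$ is empty. Moreover, $\cD_j=\cD_k$ with $j\ne k$ is impossible, as it would give $\lambda_{j\to k}+\lambda_{j\not\to j}=1$. So the number of messages is at most $2^{q^{nl}}-1$.

\section{Conclusion}\label{sec:conclusion}

The soft and strong converses for identification over the uniform permutation channel are two ranges of the single inequality~\eqref{eq:main}. Together with~\eqref{eq:ach}, it shows that for fixed $q$ and one block, $M_n$ messages can be identified with vanishing error if and only if $\log M_n=o(n^{q-1})$. For $l$ blocks without feedback and $n\to\infty$, the condition is $\log M_n=o(N^l)$, however $l$ varies with $n$. We have not determined the smallest achievable error at a fixed positive value of $(\log M)/N$.

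\end{document}
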